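\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ws}{w_\star}
\newcommand{\Ls}{L_\star}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}

\title{Loss Minimization without Empirical Strong Convexity:\\ A Sharp Log-Log Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hsu and Sabato showed that a non-negative smooth loss can be minimized to within a constant factor from a sample whose size does not depend on the optimal loss, provided that the empirical loss is strongly convex. This work determines how far that result can be improved in Euclidean space. Suppose that only the expected loss is strongly convex, with condition number $\kappa$, and that a point within a factor $\Lambda$ of the optimal loss is known. We show that the sample size needed in $\R^d$ is
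\[
(1+o(1))\,\frac{\log\min\{\Lambda,\ d\log\Lambda\}}{\log(\kappa/(\kappa-1))} .
\]
Thus the dependence on the optimal loss cannot be removed, even on the line, but it is exponentially weaker than in earlier upper bounds. When the optimal loss is zero, the minimax error in fixed dimension is doubly exponentially small in the sample size. We also find the optimal sample size, up to universal constants, when the empirical condition is kept. The lower bounds use a tree of nested losses that are arbitrarily close to convex. The matching estimator reuses a single sample at every scale.
\end{abstract}

\section{Introduction}

A multiplicative guarantee asks an estimator to achieve an expected loss of at most, say, twice the optimal loss $\Ls$. Such a guarantee is attractive because it is free of units and makes sense under heavy-tailed distributions. It is also demanding, since the required accuracy increases without limit as $\Ls$ approaches zero. One therefore expects the sample size to grow as $\Ls$ shrinks. For smooth losses whose expectation is strongly convex, the bounds for stochastic gradient methods grow like $\log(1/\Ls)$ \citep{MJ13,NSW14,ZZ19,WS21}.

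\citet{HS16} showed that this growth can be avoided. They minimize the empirical loss on $O(\log(1/\delta))$ disjoint subsamples and select one of the minimizers with a generalized median. For this they need the \emph{empirical} loss on a subsample to be $\alpha$-strongly convex, and they denote by $n_\alpha$ the sample size at which this becomes likely. The individual losses need not be convex. In their Section~5.1 they note that the result of \citet{MJ13} can be more widely applicable, because it requires strong convexity only of the expected loss. The comparison leaves open whether the empirical condition is needed by every estimator, or only by estimators that minimize the empirical loss.

In this work we show that the condition cannot simply be dropped, and we compute the cost of dropping it, including the leading constant. The cost is doubly logarithmic in $1/\Ls$. The reason is that a smooth loss can be informative at one length scale and flat at the next. With condition number $\kappa$, all $n$ observed losses can be flat at a given scale, in a given coordinate, with probability about $(1-1/\kappa)^n$. We construct distributions for which one such event is enough to hide the minimizer. Conversely, we show that an estimator succeeds once $(1-1/\kappa)^n$, multiplied by the number of coordinates and the number of scales, is small.

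The same construction shows that order $n_\alpha$ examples can be necessary under the original hypotheses. We complement it by proving that the product $n_\alpha\log(1/\delta)$ in the original sample size can be replaced by the sum $n_\alpha+\kappa\log(1/\delta)$.

Several ingredients come from earlier work. Hiding coordinates by random masks is due to \citet{SSSS09}; our construction hides scales as well. Perturbing intermediate results so that randomness or data can be reused appears in \citet{SZ99}, \citet{DFH15} and \citet{HK18}, and for finite-sum optimization in \citet{JKSW25}. Taking a robust center of outputs at Gaussian perturbations of an input is the center smoothing of \citet{KG21}. Our selection rule is that of \citet{HS16}, which goes back to \citet{NY83}. Section~\ref{sec:compare} compares the resulting bounds with earlier ones.

\section{Overview of Main Results}

We first fix the setting and then state the three results.

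\subsection{Preliminaries}\label{sec:prelim}

The norm on $\R^d$ is Euclidean, logarithms are natural, and $c,C$ are positive universal constants that may change between occurrences. We identify an example with the loss function $f\colon\R^d\to[0,\infty)$ that it induces. An estimator receives a sample $S$ of i.i.d.\ losses and may be randomized. We write $L(w):=\E f(w)$ and $L_S(w):=|S|^{-1}\sum_{f\in S}f(w)$.

We scale the smoothness parameter to one. Fix $\kappa\ge2$, and put
\[
\alpha:=1/\kappa,\qquad q:=1-1/\kappa,\qquad \lambda:=\log(1/q)\in[1/\kappa,\,2/\kappa].
\]
A distribution is \emph{admissible} if $L$ is finite and $\alpha$-strongly convex, and every $f$ is non-negative, differentiable and $1$-smooth:
\[
f(v)\le f(w)+\ip{\nabla f(w),v-w}+\tfrac12\norm{v-w}^2\qquad\text{for all }v,w .
\]
Let $\ws$ be the minimizer of $L$, and let $\Ls:=L(\ws)$ and $\Delta(w):=L(w)-\Ls$. No moment of the loss beyond the first is assumed.

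Let $n_\alpha$ be the least integer such that, for every sample size at least $n_\alpha$, the function $L_S$ is $\alpha$-strongly convex with probability at least $5/6$. If there is no such integer, $n_\alpha:=\infty$. \citet[Section~4.1]{HS16} ask for the strong convexity inequality only at the base point $\ws$. Our results hold for both definitions, since the lower bound verifies the stronger one and the upper bound uses only the weaker one.

For $\Lambda\in[3,\infty]$ and $n_0\in\{1,2,\dots,\infty\}$, consider the admissible distributions with
\[
L(0)\le\Lambda\Ls\qquad\text{and}\qquad n_\alpha\le n_0 ,
\]
where an infinite value means that the constraint is absent. For $\eps\in(0,1]$ and $\delta\in(0,1/8]$, let $N$ be the least sample size at which some estimator satisfies
\[
\Pr\bigl[L(\hat w)\le(1+\eps)\Ls\bigr]\ge1-\delta
\]
for all these distributions. The estimator knows $d,\kappa,\Lambda,n_0,\eps,\delta$, but not $\Ls$. The results are expressed through
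\[
\Gamma:=\min\{\Lambda,\ d\log\Lambda\}.
\]

\subsection{Dropping the Empirical Condition}

Our main result identifies $N$ to first order when nothing is assumed about the empirical loss.

\begin{theorem}\label{thm:sharp}
Let $n_0=\infty$ and $\kappa\ge2$. If $\Lambda<\infty$, then
\[
\frac{\log\Gamma}{\lambda}-C\kappa\log(2+\log\Gamma)\ \le\ N\ \le\ \frac{\log\Gamma}{\lambda}+\frac{C\kappa\log(1/\delta)}{\eps}.
\]
If $\Lambda=\infty$, then $N=\infty$ in every dimension.
\end{theorem}

For fixed $\eps$ and $\delta$, this gives $N=(1+o(1))\lambda^{-1}\log\Gamma$ as $\Gamma\to\infty$, uniformly in $\kappa$. For instance, with $d=1$ and $\kappa=2$, the sample size is $(1+o(1))\log_2\log\Lambda$.

\subsection{Keeping the Empirical Condition}

If $L$ is $\bar\beta$-smooth, where $\alpha\le\bar\beta\le1$, then \citet[Theorem~2]{HS16} give
\begin{equation}\label{eq:HS}
N\le C\Bigl(n_0+\frac{\bar\beta}{\alpha}\cdot\frac{\kappa}{\eps}\Bigr)\log(1/\delta).
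\end{equation}
The next theorem gives the optimal form of this bound.

\begin{theorem}\label{thm:all}
For $\kappa\ge16$ and all values of the other parameters,
\[
N=\Theta\Bigl(\min\{n_0,\ \kappa\log\Gamma\}+\frac{\kappa\log(1/\delta)}{\eps}\Bigr),
\]
with universal implied constants.
\end{theorem}

The hypotheses of \citeauthor{HS16} correspond to $\Lambda=\infty$, where $N=\Theta(n_0+\kappa\log(1/\delta)/\eps)$. The term $n_0$ is necessary even for $d=1$ and $\kappa=16$, so it cannot be replaced by any function of the dimension and the condition number.

\subsection{Zero Optimal Loss}

Consider the admissible distributions with $\Ls=0$ and $\norm{\ws}\le1$. Let $r_n$ be the infimum of the radii $r$ such that some estimator using $n$ examples achieves $\norm{\hat w-\ws}\le r$, with probability at least $7/8$, for all of them.

\begin{theorem}\label{thm:zero}
If $\kappa\ge2$ and $q^{-n}\ge Cd$, then
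\[
c\,\frac{q^{-n}}{d}\ \le\ \log\frac1{r_n}\ \le\ C\,\frac{q^{-n}}{d}\log\frac n\kappa+\frac12\log d .
\]
\end{theorem}

One pass of stochastic gradient descent guarantees a mean squared error of $q^n$. For fixed $d$ and $\kappa$, the theorem shows that the best error attainable with constant probability is $\exp(-q^{-(1+o(1))n})$.

\section{The Core Construction}\label{sec:core}

We begin with a known example that hides coordinates. We then build a function that hides one length scale, and nest copies of it in a tree.

\subsection{Warm-up: Hidden Coordinates}

In the spirit of \citet{SSSS09}, let $f(w)=\frac12\sum_{l=1}^d b_l(w_l-\theta_l)^2$, where $\theta\in\{\pm1\}^d$ is unknown and the $b_l$ are independent Bernoulli$(1/\kappa)$ bits. A sample of size $n$ says nothing about $\theta_l$ with probability $q^n$. Hence about $\lambda^{-1}\log d$ examples are needed to find $\theta$.

We will make the successive digits of one real number behave like these coordinates. The difficulty is that a loss which is informative about a late digit has a fine feature near the minimizer, and the position of that feature gives away all the earlier digits. So whenever a loss hides a digit, we place a decoy at the other possible position. The decoys have to be consistent across examples, and they must not destroy the strong convexity of $L$.

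\subsection{A Single Scale}

Fix a smooth function $\chi\colon\R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. For $\rho\in(0,1/2]$ and $\sigma\in\{\pm1\}$, define
\[
H(x):=\begin{cases}x^2/2,&|x|\le\rho,\\ \rho|x|-\rho^2/2,&|x|>\rho,\end{cases}
\qquad
H_\sigma(x):=H(x)-\frac{\sigma\rho x}{2}+\frac{\rho^2}{8}.
\]
For bits $a,b\in\{0,1\}$, let
\[
T_{a,b,\sigma}(x):=a\Bigl(\frac{x^2}{2}-\chi(x)H(x)\Bigr)+b\,\chi(x)H_\sigma(x).
\]
This function has curvature $a$ far from the origin and curvature $b$ near it. It does not depend on $\sigma$ when $b=0$.

\begin{lemma}\label{lem:template}
There is a universal constant $C_0\ge1$ such that, with $\eta:=C_0\rho$, the function $T=T_{a,b,\sigma}$ is non-negative and continuously differentiable, and
\begin{itemize}
\item $T(x)=ax^2/2$ for $|x|\ge1$;
\item $T(x)=b(x-\sigma\rho/2)^2/2$ for $|x|\le\rho$;
\item $|T''(x)-a|\le\eta(a+b)$ for $\rho<|x|<1$.
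\end{itemize}
\end{lemma}

\begin{proof}
We have $0\le H(x)\le x^2/2$. The function $H_\sigma$ is convex and equals $(x-\sigma\rho/2)^2/2$ on $[-\rho,\rho]$, so its minimum is zero. This gives non-negativity and the first two items. For $\rho<|x|<1$, both $H$ and $H_\sigma$ have zero second derivative, and their values and first derivatives are at most $2\rho$ in absolute value. The product rule gives the last item.
\end{proof}

\subsection{Nesting the Scales}

Let $s:=\rho/4$ and let $M\ge1$ be an integer. The \emph{nodes} are the words $u$ over $\{\pm1\}$ of length $|u|\le M$, and the \emph{leaves} are the words of length $M$. Define centers by $x_\emptyset:=0$ and $x_{u\sigma}:=x_u+\sigma(\rho/2)s^{|u|}$, and define intervals
\[
I_u:=\{x:|x-x_u|\le s^{|u|}\},\qquad K_u:=\{x:|x-x_u|\le\rho s^{|u|}\}.
\]
The intervals $I_{u\sigma}$ of the two children of $u$ are disjoint subsets of $K_u$.

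A \emph{labeling} $\theta$ assigns a sign $\theta_u$ to every node that is not a leaf. Starting at the root and always moving from $u$ to $u\theta_u$ traces the \emph{true path}, which ends at the \emph{true leaf}. The signs off this path describe the decoys.

Given $\theta$ and bits $b=(b_0,\dots,b_M)$, we define $\varphi=\varphi_{\theta,b}$ in stages. Start with $\varphi(x)=b_0x^2/2$, and declare the root \emph{alive}. For $j=1,\dots,M$, do the following at every alive node $u$ of length $j-1$.
\begin{enumerate}
\item On $I_u$, replace $\varphi(x)$ by $s^{2|u|}\,T_{b_{j-1},b_j,\theta_u}\bigl((x-x_u)/s^{|u|}\bigr)$.
\item Declare the child $u\theta_u$ alive. If $b_j=0$, declare the other child alive too.
\end{enumerate}

\begin{lemma}\label{lem:tree}
The function $\varphi_{\theta,b}$ is non-negative and continuously differentiable, and it has the following properties.
\begin{enumerate}
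\item[(a)] It vanishes at the center of the true leaf, and $\varphi_{\theta,b}(0)=b_1\rho^2/8$.
\item[(b)] If $b_j=0$, where $j\ge1$, it does not depend on the signs $\theta_u$ with $|u|=j-1$.
\item[(c)] For every $x$ outside a finite set, there are indices $i\ge1$ and $j\ge0$, depending on $x$ and $\theta$ but not on $b$, such that
\[
b_j-\eta(b_{i-1}+b_i)\ \le\ \varphi_{\theta,b}''(x)\ \le\ 1+2\eta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
When a node $u$ is declared alive, the current function equals $b_{|u|}(x-x_u)^2/2$ on $I_u$. This follows by induction from the second item of Lemma~\ref{lem:template}. By the first item, each replacement therefore preserves continuous differentiability. It also preserves non-negativity. The true leaf is always alive, and $0$ lies in $K_\emptyset$ but in neither child interval, which proves (a). If $b_j=0$, neither step of stage $j$ depends on $\theta$, which proves (b).

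For (c), exclude the endpoints of all the intervals. The sets $I_u\setminus K_u$ with $|u|<M$ are pairwise disjoint. If $x$ lies in one of them, put $i:=|u|+1$, and otherwise put $i:=1$. Consider the last replacement that affected $x$, if any. It shows that $\varphi''(x)$ is within $\eta(b_{i-1}+b_i)$ of $0$ or of $1$. This gives the upper bound, and also
\begin{equation}\label{eq:weak}
\varphi''(x)\ge-\eta(b_{i-1}+b_i).
\end{equation}

It remains to choose $j$. If $x\notin I_\emptyset$, take $j=0$. Otherwise let $v$ be the last node on the true path with $x\in I_v$. If $v$ is a leaf, then $\varphi''(x)=b_M$ and we take $j=M$. If $v$ is not a leaf and $x\notin K_v$, then Lemma~\ref{lem:template} gives the claim with $j=|v|$. In the remaining case, take $j=|v|+1$. If $b_j=1$, then $x$ lies in the interval of no alive child of $v$, so $\varphi''(x)=1$. If $b_j=0$, the claim is \eqref{eq:weak}.
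\end{proof}

\subsection{The Hard Distributions}

We now place an independent tree in each of $d'$ coordinates. Let $\rho_0:=1/(16C_0)$, so that $\eta\le1/16$ whenever $\rho\le\rho_0$.

\begin{proposition}\label{prop:hard}
Let $1\le d'\le d$, $M\ge1$, $0<\rho\le\rho_0$ and $h\ge0$, and let $p<1$ satisfy
\[
\frac{1+2\eta}{1-2\eta}\cdot\frac1\kappa\le p\le\frac8\kappa .
\]
There is a finite family of admissible distributions on $\R^d$ with the following properties.
\begin{enumerate}
\item[(a)] Each has $\Ls=h$, $\norm{\ws}\le\sqrt{d'}$ and $L(0)\le h+d'/(4\kappa)$.
\item[(b)] If $d'M(1-p)^n\ge1$, then every estimator using $n$ examples satisfies $\Pr[\norm{\hat w-\ws}\le s^M]\le e^{-1/2}$ for some member of the family.
\item[(c)] If $p=8/\kappa$, then each has $n_\alpha\le\lceil\kappa\log(24d'M)\rceil$.
\end{enumerate}
\end{proposition}

\begin{proof}
The family is indexed by labelings $\theta^1,\dots,\theta^{d'}$. To draw a loss, draw independent Bernoulli$(p)$ bits $b^l_j$, for $1\le l\le d'$ and $0\le j\le M$, and put
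\[
f(w):=h+\frac1{1+2\eta}\Bigl(\sum_{l\le d'}\varphi_{\theta^l,b^l}(w_l)+\sum_{l>d'}\frac{w_l^2}{2}\Bigr).
\]
By Lemma~\ref{lem:tree}(c), $\nabla f$ is $1$-Lipschitz. By the same lemma, $L$ is a sum of functions of single coordinates whose second derivatives are at least $p(1-2\eta)/(1+2\eta)\ge\alpha$. So the distribution is admissible. By Lemma~\ref{lem:tree}(a), the first $d'$ coordinates of $\ws$ are the centers of the true leaves, the others are zero, and $L(0)\le h+d'p\rho^2/8$. This proves (a).

For (b), choose all signs of all labelings independently and uniformly. Call a pair $(l,j)$ with $j\ge1$ \emph{hidden} if $b^l_j=0$ in all $n$ examples. The number $Y$ of hidden pairs is binomial with parameters $d'M$ and $(1-p)^n$. Condition on all the bits, on the randomness of the estimator, and on every sign $\theta^l_u$ for which $(l,|u|+1)$ is not hidden. By Lemma~\ref{lem:tree}(b), this determines the sample, and hence $\hat w$.

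Each coordinate $\hat w_l$ lies in at most one leaf interval. If $\norm{\hat w-\ws}\le s^M$, that leaf must be the true leaf of $\theta^l$ for every $l\le d'$. This prescribes one sign for each hidden pair, and these signs are still independent and uniform. The average success probability is thus at most
\[
\E\,2^{-Y}=\Bigl(1-\tfrac12(1-p)^n\Bigr)^{d'M}\le e^{-1/2}.
\]

For (c), take a sample of size $m\ge\kappa\log(24d'M)$. By Chernoff's bound, the empirical frequencies of all $d'(M+1)$ bits lie in $[p/2,2p]$, except with probability $2d'(M+1)e^{-mp/8}\le1/6$. On this event, Lemma~\ref{lem:tree}(c) shows that the second derivative of $L_S$ in each coordinate is at least $(p/2-4\eta p)/(1+2\eta)\ge p/8=\alpha$.
\end{proof}

\begin{remark}[Convexity]\label{rem:convex}
The individual losses are not convex, but each becomes convex after adding $\eta\norm{w}^2$. In the proof of Theorem~\ref{thm:sharp}, $\eta\to0$ as $\Gamma\to\infty$. The first-order asymptotics of $N$ are therefore unchanged if the losses are required to have $1$-Lipschitz gradients and curvature at least $-\nu$, for any fixed $\nu>0$. We do not claim the log-log lower bound for exactly convex losses.
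\end{remark}

\section{Lower Bounds}\label{sec:lower}

In this section we choose the parameters in Proposition~\ref{prop:hard}.

\subsection{Choice of Parameters}\label{sec:param}

Suppose that $\Lambda<\infty$ and that $G:=\log\Gamma$ exceeds a sufficiently large universal constant. Put $\rho:=1/G$, so that $s^{-2}=16G^2$. We claim that there are $d'\le d$ and $M\ge1$ with
\begin{equation}\label{eq:param}
d's^{-2M}\le\Lambda
\qquad\text{and}\qquad
\frac{\Gamma}{32G^2}\le d'M\le\Gamma .
\end{equation}
If $d\le\sqrt\Lambda$, take $d'=d$ and $M=\lfloor\log\Lambda/(2\log(16G^2))\rfloor$. Since $\log\Lambda\ge G$, we have $M\ge\log\Lambda/(4\log(16G^2))$, which gives the lower bound on $d'M$. If $d>\sqrt\Lambda$, then $\Gamma\ge\sqrt\Lambda$, so $\log\Lambda\le2G$ and $d\ge\Gamma/(2G)$. In this case take $M=1$ and $d'=\min\{d,\lfloor\Lambda/(16G^2)\rfloor\}$. In both cases $d'M\le d\log\Lambda$ and $d'M\le d's^{-2M}\le\Lambda$, so \eqref{eq:param} holds.

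Now set $h:=s^{2M}/(2\kappa)$. By Proposition~\ref{prop:hard}(a), $L(0)/\Ls\le1+d's^{-2M}/2\le\Lambda$. By strong convexity, $L(\hat w)\le2\Ls$ implies $\norm{\hat w-\ws}\le s^M$. Since $e^{-1/2}<7/8$, Proposition~\ref{prop:hard}(b) gives
\begin{equation}\label{eq:lower}
N\ \ge\ \frac{G-\log(32G^2)}{-\log(1-p)}
\end{equation}
for every permitted $p$ for which the family satisfies $n_\alpha\le n_0$.

The smallest permitted value is $p_0:=(1+2\eta)/((1-2\eta)\kappa)$. It satisfies $p_0\le9/14$ and $p_0-1/\kappa\le5\eta/\kappa$. The derivative of $-\log(1-p)$ is at most $14/5$ for $p\le9/14$, so
\begin{equation}\label{eq:p0}
-\log(1-p_0)\le\lambda+14\eta/\kappa\le(1+14\eta)\lambda .
\end{equation}

\subsection{Analysis}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sharp}]
If $G$ is below a universal constant, the bound is trivial for large enough $C$. Otherwise, apply \eqref{eq:lower} with $p=p_0$. Since $\eta=C_0/G$, inequality \eqref{eq:p0} gives $N\ge(G-2\log G-C)/\lambda$, as required. The case $\Lambda=\infty$ follows because $N$ is non-decreasing in $\Lambda$.
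\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:all}]
The term $\kappa\log(1/\delta)/\eps$ comes from a standard two-point argument. Let
\[
f(w):=\frac\alpha2\norm{w}^2+\frac\xi4(w_1-y)^2,
\]
where $\xi$ is Bernoulli$(8\alpha)$, $y$ is an independent $\mathcal N(\mu,1)$ variable, and $\mu=\pm\sqrt{2\eps}$. These two distributions are admissible and have $n_\alpha=1$. A direct calculation gives
\[
\ws=\tfrac45\mu e_1,\qquad \Ls=\alpha\bigl(2+\tfrac45\eps\bigr),\qquad \Delta(0)=\tfrac{16}5\alpha\eps .
\]
Thus $L(0)\le3\Ls$, and every $w$ with $\mu w_1\le0$ has $\Delta(w)\ge\Delta(0)>\eps\Ls$. A successful estimator therefore identifies the sign of $\mu$. The Kullback--Leibler divergence per example is $32\alpha\eps$. By the Bretagnolle--Huber inequality \citep[Theorem~2.2]{Tsy09}, the larger of the two error probabilities is at least $\frac14e^{-32n\alpha\eps}$. As $\delta\le1/8$, we obtain $N\ge c\kappa\log(1/\delta)/\eps$.

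It remains to prove $N\ge c\kappa X$ for every finite $X\le\min\{n_0/\kappa,\log\Gamma\}$. By the bound just proved, we may assume that $X$ exceeds a large constant. Decrease $\Lambda$ until $G=X/2$. This is possible by continuity, and it does not increase $N$. Take $p=8/\kappa\le1/2$. Proposition~\ref{prop:hard}(c) and \eqref{eq:param} give $n_\alpha\le\lceil\kappa(G+\log24)\rceil\le n_0$. Since $-\log(1-p)\le16/\kappa$, inequality \eqref{eq:lower} yields $N\ge\kappa X/64$.
\end{proof}

\begin{proof}[Proof of the second inequality in Theorem~\ref{thm:zero}]
The hypothesis makes $n/\kappa$ larger than any prescribed constant, so we may take $\rho=\kappa/n$. Take also $h=0$, $d'=d$ and $p=p_0$. By \eqref{eq:p0}, $(1-p_0)^n\ge e^{-14C_0}q^n$. Hence Proposition~\ref{prop:hard}(b) applies with $M=\lceil e^{14C_0}q^{-n}/d\rceil$. Replacing each loss $f(w)$ by $f(\sqrt d\,w)/d$ preserves admissibility and makes $\norm{\ws}\le1$. Therefore $r_n\ge s^M/\sqrt d$, where $s=\kappa/(4n)$.
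\end{proof}

\section{Matching Estimators}\label{sec:upper}

Each estimator first finds a point within distance $O(\sqrt{\kappa\Ls/\delta})$ of $\ws$ and then refines it on fresh examples. The dependence on $\Gamma$ or $n_0$ comes entirely from the first step.

\subsection{Preliminaries}

Putting $v=w-\nabla f(w)$ in the smoothness inequality and using $f\ge0$ gives the first inequality below \citep[cf.][]{SST10}. Substituting it back into the smoothness inequality gives the second:
\begin{equation}\label{eq:self}
\norm{\nabla f(w)}^2\le2f(w),\qquad \bigl|\sqrt{f(v)}-\sqrt{f(w)}\bigr|\le\norm{v-w}/\sqrt2 .
\end{equation}
In particular, $\nabla L=\E\nabla f$ by dominated convergence. Strong convexity gives $\ip{\nabla L(w),w-\ws}\ge\Delta(w)+\frac\alpha2\norm{w-\ws}^2$. Expanding the square, we get for $0<\gamma\le1$
\begin{equation}\label{eq:step}
\E\norm{w-\gamma\nabla f(w)-\ws}^2\le(1-\gamma\alpha)\norm{w-\ws}^2-2\gamma(1-\gamma)\Delta(w)+2\gamma^2\Ls .
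\end{equation}
For $S=(f_1,\dots,f_n)$, let $A_S(w)$ be the result of applying the updates $w\leftarrow w-\nabla f_i(w)$ for $i=1,\dots,n$. By \eqref{eq:step} with $\gamma=1$, every $w$ that does not depend on $S$ satisfies
\begin{equation}\label{eq:pass}
\E\norm{A_S(w)-\ws}^2\le q^n\norm{w-\ws}^2+2\kappa\Ls .
\end{equation}

We need two more tools. The \emph{generalized median} of $v_1,\dots,v_k$ is the $v_i$ that minimizes the radius of the smallest ball centered at $v_i$ containing more than half of the points.

\begin{proposition}[{\citealp[Section~3.2]{HS16}}]\label{prop:median}
If $v_1,\dots,v_k$ are independent, and each lies within distance $r$ of $\ws$ with probability at least $2/3$, then their generalized median lies within distance $3r$ of $\ws$ with probability at least $1-e^{-k/18}$.
\end{proposition}

\begin{lemma}\label{lem:refine}
Given $B\ge1$ and a point $w$ with $\norm{w-\ws}^2\le B\kappa\Ls$, one can use $C\kappa(\log B+\log(1/\delta)/\eps)$ fresh examples to find $\hat w$ with $L(\hat w)\le(1+\eps)\Ls$, with probability at least $1-\delta$.
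\end{lemma}

Lemma~\ref{lem:refine} combines known techniques and is proved in Appendix~\ref{app:refine}.

\subsection{Reusing One Sample at Every Scale}

We would like to iterate $A_S$, but \eqref{eq:pass} does not apply to a starting point computed from $S$. Algorithm~\ref{alg:reuse} therefore adds Gaussian noise whose standard deviation per coordinate is comparable to the current error. The law of the perturbed point is then close to a Gaussian centered at $\ws$, which does not depend on $S$. The noise inflates the squared error by a factor of order $d$, and a union bound is needed only over the scales. These are the two factors that appear in the lower bound.

\begin{algorithm}[t]
\caption{Sample reuse across scales}\label{alg:reuse}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{input}}
\renewcommand{\algorithmicensure}{\textbf{output}}
\REQUIRE Sample $S$, number of rounds $J\ge1$, confidence parameter $\delta$.
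\ENSURE Estimate of $\ws$.
\STATE If $A_S(0)=0$, return $0$. Otherwise let $\tau_0$ be the least number $2^i$, $i\in\mathbb Z$, that is at least $2\norm{A_S(0)}$.
\STATE Set $w_0:=0$, $\tau_j:=2^{-j}\tau_0$ and $k:=\lceil18\log(3J/\delta)\rceil$.
\FOR{$j=0,\dots,J-1$}
\STATE Draw independent $g_1,\dots,g_k\sim\mathcal N(0,I_d)$.
\STATE Let $v$ be the generalized median of the points $A_S(w_j+4\tau_jg_i)$, $i=1,\dots,k$.
\STATE Set $w_{j+1}:=v$ if $\norm{v-w_j}\le2\tau_j$, and $w_{j+1}:=w_j$ otherwise.
\ENDFOR
\STATE Return $w_J$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:reuse}
Let the distribution be admissible, and suppose that $n=|S|$ satisfies $q^n\le\delta/(42000\,dJ)$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg:reuse} is within distance $30t$ of $\ws$, where
\[
t:=\max\Bigl\{42\sqrt{\kappa\Ls/\delta},\ 2^{-J}\norm{\ws}\Bigr\}.
\]
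\end{proposition}

\begin{proof}
Write $R:=\norm{\ws}$. If $t=0$, then $A_S(0)=\ws=0$ almost surely by \eqref{eq:pass}. So assume $t>0$. Let $\mathcal T$ be the set of powers of two in $[t,6R]$. This set is deterministic and has at most $J+3$ elements. Call $S$ \emph{good} if $\norm{A_S(0)-\ws}\le\max\{R,t\}/2$ and, for $g\sim\mathcal N(0,I_d)$,
\begin{equation}\label{eq:good}
\Pr_g\bigl[\norm{A_S(\ws+4\tau g)-\ws}>\tau/6\bigr]\le1/6\qquad\text{for every }\tau\in\mathcal T .
\end{equation}
By \eqref{eq:pass} and Markov's inequality, the first requirement fails with probability at most $4q^n+8\kappa\Ls/t^2$. The expectation over $S$ of the probability in \eqref{eq:good} is at most $36(16dq^n+2\kappa\Ls/\tau^2)$. So \eqref{eq:good} fails at a given $\tau$ with probability at most six times this quantity. Since $\sum_{\tau\in\mathcal T}\tau^{-2}\le4/(3t^2)$,
\[
\Pr[S\text{ is not good}]\le\bigl(4+3456(J+3)d\bigr)q^n+\frac{584\,\kappa\Ls}{t^2}\le\frac{2\delta}3 .
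\]

Fix a good $S$. Whatever the Gaussian vectors are, the acceptance rule ensures that
\begin{equation}\label{eq:drift}
\norm{w_J-w_j}\le4\tau_j\qquad\text{for all }j\le J .
\end{equation}
Suppose first that $R\le t$. Then either the output is $0$, or $\tau_0\le4\norm{A_S(0)}\le6t$. By \eqref{eq:drift} with $j=0$, the error is at most $25t$.

Now suppose that $R>t$. Then $R\le\tau_0\le6R$, so $\norm{w_0-\ws}\le\tau_0$. Consider a round $j$ with $\tau_j\ge t$ and $\norm{w_j-\ws}\le\tau_j$, and condition on the earlier rounds. We have $\tau_j\in\mathcal T$. By Pinsker's inequality, the laws of $w_j+4\tau_jg$ and $\ws+4\tau_jg$ are at total variation distance at most $\norm{w_j-\ws}/(8\tau_j)\le1/8$. By \eqref{eq:good}, each of the $k$ conditionally independent points $A_S(w_j+4\tau_jg_i)$ is within $\tau_j/6$ of $\ws$ with probability at least $1-1/6-1/8>2/3$. Proposition~\ref{prop:median} gives $\norm{v-\ws}\le\tau_j/2$, except with probability $\delta/(3J)$. Such a $v$ is accepted, so $\norm{w_{j+1}-\ws}\le\tau_{j+1}$.

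Let $j^*$ be the first index with $\tau_{j^*}<t$ or $j^*=J$. In either case $\tau_{j^*}\le6t$. By induction, $\norm{w_{j^*}-\ws}\le\tau_{j^*}$ except with probability $\delta/3$. Then \eqref{eq:drift} gives $\norm{w_J-\ws}\le5\tau_{j^*}\le30t$.
\end{proof}

The algorithm accesses the losses only through $O(nJ\log(J/\delta))$ gradient evaluations.

\subsection{Using the Empirical Condition}

Splitting a sample into $\log(1/\delta)$ groups of size $n_\alpha$ produces the product in \eqref{eq:HS}. The following inequality shows that doubling the sample is enough. It is elementary and in the spirit of the concentration inequalities of \citet{Tal95}. Below, $S_m$ denotes an i.i.d.\ sample of size $m$.

\begin{lemma}\label{lem:double}
Let $Z$ be a measurable real function of finite multisets such that $0\le Z(T\cup\{f\})-Z(T)\le1$ for all $T$ and $f$. Then $\E e^{-Z(S_{2m})/2}\le e^{-\E Z(S_m)/2}$.
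\end{lemma}

\begin{proof}
Let $U,U'$ be i.i.d.\ in $[0,1]$, and put $W:=\max\{U,U'\}-\E U$. Then $\E W=\frac12\E|U-U'|\ge\Var U$ and $\E W^2\le2\Var U$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, it follows that $\E e^{-W/2}\le1$.

Define $\Phi_i(T):=\E Z(T\cup S_i)$. Fix $T$ and $i\ge1$, and let $u(f):=\Phi_{i-1}(T\cup\{f\})-\Phi_{i-1}(T)\in[0,1]$. Then $\Phi_i(T)=\Phi_{i-1}(T)+\E u(f)$. By monotonicity, $\Phi_{i-1}(T\cup\{f,f'\})\ge\Phi_{i-1}(T)+\max\{u(f),u(f')\}$. For independent examples $f,f'$, the first paragraph therefore gives
\[
\E\,e^{-\Phi_{i-1}(T\cup\{f,f'\})/2}\le e^{-\Phi_i(T)/2}.
\]
Apply this for $i=m,\dots,1$, starting from $T=\emptyset$.
\end{proof}

\begin{proposition}\label{prop:erm}
Let the distribution be admissible, let $m\ge\max\{n_\alpha,64\kappa\log(2/\delta)\}$, and let $|S|=2m$. With probability at least $1-\delta$, $L_S$ has a minimizer, and every minimizer $w$ satisfies $\norm{w-\ws}^2\le144\kappa\Ls/\delta$.
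\end{proposition}

\begin{proof}
Let $\mathcal W:=\{w:\norm{w-\ws}^2>144\kappa\Ls\}$, and define
\[
Z(T):=\inf_{w\in\mathcal W}\ \sum_{f\in T}\min\Bigl\{1,\frac{f(w)}{\norm{w-\ws}^2}\Bigr\}.
\]
The infimum can be taken over a countable dense set, and $Z$ satisfies the hypothesis of Lemma~\ref{lem:double}.

Let $T$ be a sample of size $m$. By \eqref{eq:self} and $\nabla L(\ws)=0$, we have $\E\norm{\nabla L_T(\ws)}^2\le2\Ls/m\le2\alpha\Ls$. So with probability at least $1/2$, three events hold together: $L_T$ is $\alpha$-strongly convex at $\ws$, $L_T(\ws)\le6\Ls$, and $\norm{\nabla L_T(\ws)}^2\le12\alpha\Ls$. Take $w\in\mathcal W$ and put $x:=\norm{w-\ws}$. By \eqref{eq:self}, $f(w)\le2f(\ws)+x^2$. On the three events, therefore,
\begin{align*}
\frac1m\sum_{f\in T}\min\{x^2,f(w)\}&\ge L_T(w)-2L_T(\ws)\\
&\ge\frac{\alpha x^2}2-\norm{\nabla L_T(\ws)}\,x-L_T(\ws)
\ \ge\ \frac{\alpha x^2}4-18\Ls\ \ge\ \frac{\alpha x^2}8 .
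\end{align*}
Hence $\E Z(S_m)\ge m/(16\kappa)$.

By Lemma~\ref{lem:double} and Markov's inequality, $Z(S)\ge m/(32\kappa)$ except with probability $e^{-m/(64\kappa)}\le\delta/2$. In that case $L_S(w)\ge\norm{w-\ws}^2/(64\kappa)$ on $\mathcal W$, so $L_S$ has a minimizer. Also, $L_S(\ws)\le2\Ls/\delta$ except with probability $\delta/2$. A minimizer then either lies outside $\mathcal W$ or satisfies $\norm{w-\ws}^2\le128\kappa\Ls/\delta$.
\end{proof}

\subsection{Analysis}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sharp}]
Strong convexity gives $\norm{\ws}^2\le2\kappa\Lambda\Ls$. If $\Gamma=\Lambda$, compute $A_S(0)$ from $\lceil\lambda^{-1}\log\Lambda\rceil$ examples. By \eqref{eq:pass}, its mean squared error is at most $4\kappa\Ls$. Otherwise, run Algorithm~\ref{alg:reuse} with confidence parameter $\delta/2$ and $J=\lceil\log_4\Lambda\rceil\le2\log\Lambda$, on
\[
\Bigl\lceil\frac{\log(84000\,dJ/\delta)}{\lambda}\Bigr\rceil\le\frac{\log\Gamma}{\lambda}+C\kappa\log(1/\delta)
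\]
examples. Use Markov's inequality in the first case and Proposition~\ref{prop:reuse} in the second. With probability at least $1-\delta/2$, we obtain a point $w$ with $\norm{w-\ws}^2\le C\kappa\Ls/\delta$. Lemma~\ref{lem:refine}, with $B=C/\delta$ and confidence parameter $\delta/2$, completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:all}]
The bound with $\kappa\log\Gamma$ follows from Theorem~\ref{thm:sharp}. The bound with $n_0$ follows by applying Proposition~\ref{prop:erm} and then Lemma~\ref{lem:refine}, each with confidence parameter $\delta/2$.
\end{proof}

\begin{proof}[Proof of the first inequality in Theorem~\ref{thm:zero}]
Proposition~\ref{prop:reuse}, with $\delta=1/8$ and $J=\lfloor q^{-n}/(336000\,d)\rfloor$, gives $r_n\le30\cdot2^{-J}$. This implies the claim when $q^{-n}/d$ exceeds a large enough constant.
\end{proof}

\section{A Comparison with Earlier Bounds}\label{sec:compare}

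Table~\ref{tab:compare} lists sample sizes for a constant factor approximation at constant confidence.

\begin{table}[h]
\centering
\begin{tabular}{l|l|l}
&Additional hypothesis&Sample size\\
\hline\hline
\citet{HS16}&$n_\alpha<\infty$&$O(n_\alpha+\kappa\bar\beta/\alpha)$\\
\citet{ZZ19}&none&$O(\kappa\log\Lambda)$\\
\citet{WS21}&convex losses&$O(\kappa\log\Lambda)$ and $\Omega(\kappa)$\\
\hline
Theorem~\ref{thm:sharp}&none&$(1+o(1))\lambda^{-1}\log\Gamma$\\
Theorem~\ref{thm:all}&$n_\alpha\le n_0$&$\Theta(\min\{n_0,\kappa\log\Gamma\}+\kappa)$\\
\hline
\end{tabular}
\caption{Sample sizes for admissible distributions with $L(0)\le\Lambda\Ls$.}
\label{tab:compare}
\end{table}

The closest upper bound that we know of under the hypotheses of Theorem~\ref{thm:sharp} is that of \citet[Theorem~2]{ZZ19}. Their method improves on that of \citet{MJ13} and does not need to know $\Ls$. Theorem~\ref{thm:sharp} shows that $\kappa\log\Lambda$ is the right order exactly when $d\ge\Lambda^{\Omega(1)}$, and that in fixed dimension it can be reduced to $\kappa\log\log\Lambda$. The lower bound of \citet{WS21} holds for all estimators, but at a fixed approximation factor it does not grow with $\Lambda$.

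\citet{ZYJ17} analyze the empirical minimizer on a bounded domain when only $L$ is strongly convex. Their fast rates require order $\kappa d$ examples for convex losses, and order $\kappa^2d$ when only the empirical loss is convex. Both requirements are multiplied by a logarithm of the inverse accuracy. \citet{DDXZ21} reduce the dependence of confidence boosting on the condition number, which concerns the second term of \eqref{eq:HS}. Our main interest is in the first term.

A doubly logarithmic lower bound also appears in \citet{SSV19}, for linear regression with limited memory. The mechanism there is different. Our lower bounds allow unlimited memory and computation, and full access to every observed loss.

\section{Conclusion}

For non-negative smooth losses, strong convexity of the expected loss does not by itself allow a multiplicative guarantee with a sample size independent of the optimal loss. The required size is governed by the number of pairs of a coordinate and a length scale at which the minimizer can be hidden, and each example reduces the chance of hiding it there by the factor $1-1/\kappa$. Under the empirical condition of \citet{HS16}, order $n_\alpha$ examples are necessary in general, but they need to be spent only once, whatever the confidence level.

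Two questions remain. The bounds in Theorem~\ref{thm:zero} differ by a factor $\log(n/\kappa)$ in the exponent. Also, our estimators use the Euclidean structure, whereas the theorem of \citeauthor{HS16} covers Banach spaces with a smooth dual norm.

\appendix

\section{Proof of Lemma~\ref{lem:refine}}\label{app:refine}

We use epochs of averaged stochastic gradient descent, as in \citet{ZZ19}, followed by a median-of-means comparison in the manner of \citet{LM20} and \citet{LL20}. If $\Ls=0$, then $w=\ws$ and all the iterates below equal $\ws$ almost surely. So assume $\Ls>0$.

\paragraph{Generating candidates.}
An \emph{epoch} with step size $\gamma\le1/2$ starts at a point $u$ and makes $\lceil8\kappa/\gamma\rceil$ stochastic gradient steps on fresh examples. It returns the average $\bar u$ of the points at which gradients were evaluated. Summing \eqref{eq:step}, and using $2\gamma(1-\gamma)\ge\gamma$ and the convexity of $L$, we get
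\begin{equation}\label{eq:epoch}
\E\Delta(\bar u)\le\frac\alpha8\norm{u-\ws}^2+2\gamma\Ls\le\frac14\Delta(u)+2\gamma\Ls .
\end{equation}
Each epoch below starts at the output of the preceding one.

From $w$, run $1+\lceil\log_4B\rceil$ epochs with $\gamma=1/2$. By \eqref{eq:epoch}, the expected excess loss is then at most $(1/8+4/3)\Ls\le8\gamma\Ls$. Next, repeatedly halve $\gamma$ and run one epoch, until $\gamma\le\eps/72$. The bound $8\gamma\Ls$ is preserved, because $\frac14\cdot16\gamma+2\gamma\le8\gamma$. Call the resulting point $u_0$. Finally, run $K:=\lceil\log_2(2/\delta)\rceil$ more epochs with the last step size, and call their outputs $u_1,\dots,u_K$. All of this takes $C\kappa(\log B+\log(1/\delta)/\eps)$ examples.

Let $\mathcal B_j$ be the event that $\Delta(u_i)>8\gamma\Ls$ for all $i\le j$. On $\mathcal B_j$, inequality \eqref{eq:epoch} bounds the conditional expectation of $\Delta(u_{j+1})$ by $\Delta(u_j)/2$. Therefore
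\[
8\gamma\Ls\Pr[\mathcal B_K]\le\E\bigl[\Delta(u_K)\mathbf 1_{\mathcal B_K}\bigr]\le2^{-K}\E\Delta(u_0)\le2^{-K}\cdot8\gamma\Ls .
\]
So with probability at least $1-\delta/2$, some candidate has excess loss at most $\eps\Ls/9$.

\paragraph{Selecting a candidate.}
Condition on candidates for which this holds. Write $\Delta_i:=\Delta(u_i)$ and $D_{ij}:=\Delta_i+\Delta_j$. Strong convexity gives $\norm{u_i-u_j}^2\le4\kappa D_{ij}$. By \eqref{eq:self},
\[
\E\bigl(f(u_i)-f(u_j)\bigr)^2\le\norm{u_i-u_j}^2\bigl(L(u_i)+L(u_j)\bigr)\le4\kappa D_{ij}(2\Ls+D_{ij})\le\frac{4\kappa}{\eps}(D_{ij}+\eps\Ls)^2 .
\]
From $n\ge C\log(1/\delta')$ copies of a variable with variance $\sigma^2$, the median-of-means estimator has error at most $C\sigma\sqrt{\log(1/\delta')/n}$ with probability at least $1-\delta'$ \citep[Section~3.1]{HS16}. Apply it to each difference $f(u_i)-f(u_j)$, with $\delta'=\delta/(2(K+1)^2)$, on one fresh sample of size $C\kappa\log(1/\delta)/\eps$. With probability at least $1-\delta/2$, the resulting estimates satisfy
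\[
|E_{ij}-(\Delta_i-\Delta_j)|\le\tfrac14(\Delta_i+\Delta_j+\eps\Ls)\qquad\text{for all }i,j .
\]
Return a candidate $u_i$ that minimizes $\max_jE_{ij}$. If $u_b$ has the smallest excess loss, then
\[
\tfrac14(3\Delta_i-5\Delta_b-\eps\Ls)\le E_{ib}\le\max_jE_{bj}\le\tfrac14(2\Delta_b+\eps\Ls).
\]
Hence $3\Delta_i\le7\Delta_b+2\eps\Ls\le3\eps\Ls$. \qed

\end{document}
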